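# Definability and Homotopy Coherence within Set Theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** A construction can be canonical in three senses. It can be defined by a formula of set theory, it can be functorial for isomorphisms, or it can be coherent for equivalences to all orders. We compare these for problems given by a set-sized Kan fibration, where an input is any map from a contractible Kan complex to the base. We prove in ZFC that a problem with a functorial solution has a coherent one. The main result is that, in a suitable Easton model of ZFC, every problem with a definable solution has a coherent one. The definition may use parameters, need not respect isomorphisms, and may have outputs of any size. The results extend to constructions on structures, spaces, chain complexes and categories, provided that the inputs and the solutions form homotopically small categories. As an application, ZFC (if consistent) cannot define a Moore space for every finitely generated free abelian group. The proof rests on a vanishing theorem, in all degrees, for the shift action of a large abelian group on forcing names.

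## 1 Introduction

A set-theoretic definition may inspect the way its input is coded. A formula that receives a group can look at the members of the group elements, and at their members in turn. Type theory forbids this. McAllester [17] gives a set-theoretic type theory whose grammar guarantees that every construction commutes with isomorphisms. Homotopy type theory guarantees more: constructions respect equivalences, homotopies between equivalences, and so on. We ask whether these restrictions lose anything. Is there a problem that can be solved by an unrestricted definition, or by an isomorphism-respecting one, but cannot be solved coherently?

**Isomorphism and Coherence.** In the simplicial model of homotopy type theory [12] a dependent type is a Kan fibration $E\to B$, and a term is a section. The base is the space of inputs, and each fibre is the space of solutions for one input. An isomorphism-respecting construction appears to provide much less than a section. It acts on strict automorphisms of an input and says nothing about homotopies. Theorem 2.2 shows that a section exists nevertheless.

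**Voldemort's Theorem.** McAllester gives this name to the principle that a well-typed expression cannot select an object when no natural choice exists. For set-theoretic formulas the principle fails whenever the universe has a definable well-ordering. Theorem 2.3 gives a model of ZFC in which it holds for all formulas and all Kan fibrations, with "natural" strengthened to "coherent". In this model every homotopy-theoretic obstruction to a section is an obstruction to definability. Theorem 2.4 is the corresponding statement about provability.

**Moore Spaces.** Given a free abelian group $A$ of finite rank and $n\ge2$, consider the task of producing a space $Y$, weakly equivalent to a wedge of $n$-spheres, with an isomorphism $H_n(Y)\cong A$. This is easy once a basis has been chosen. The result is unique up to a unique isomorphism in the homotopy category, so automorphism groups show no obstruction to removing the choice. Corollary 6.3 shows that in our model no formula removes it.

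**Splitting vs. Coherence.** The relation between definability and naturality was studied by Friedman [7] and by Hodges and Shelah [8, 9]. Hodges and Shelah consider a structure $Y$ determined up to isomorphism over a structure $X$, and ask whether $\mathrm{Aut}(Y)\to\mathrm{Aut}(X)$ splits. They obtain a model in which definability, under a restriction on parameters, implies a weak form of splitting. Asgharzadeh, Golshani and Shelah [1] remove the restriction. They also show that any one non-split construction can be made undefinable from parameters of bounded size. These results concern fibrations between 1-types. There our theorem gives an actual splitting. Its main content lies in higher dimensions, where a solution is determined only up to equivalence and has no fixed underlying set or cardinality.

**The Method.** As in [7, 9], we apply a definition to a generic copy of its input. We let a large abelian group permute the generic data while fixing the copy, and prove that forcing names contribute nothing to the homotopy fixed points of this group. In degree one this is a forcing analogue of Popa's cocycle superrigidity [18]. The induction on cardinality in higher degrees resembles arguments on the cohomology of uncountable locally finite groups [13]. For a different vanishing theorem in all degrees in Cohen models, see [2].

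To pass from discrete groups to arbitrary homotopy types we use the Kan–Thurston theorem [10] in the form given by Leary [14]. Dwyer, Weiss and Williams [5] make a related use of acyclic maps to obtain sections from strictly natural data.

## 2 Problems and Solutions

Spaces are simplicial sets, and a small category is identified with its nerve. For a group $G$, let $EG$ be the groupoid with object set $G$ and exactly one arrow between any two objects. The group acts by left multiplication. We identify $BG=EG/G$ with the one-object category $G$ by sending $g_0\to g_1$ to $g_1^{-1}g_0$.

For a Kan complex $K$ with a $G$-action, put $K^{hG}=\mathrm{Map}^G(EG,K)$. This operation preserves limits, Kan fibrations, and weak equivalences between Kan complexes. In particular $K^{hG}$ is nonempty when $K$ is contractible. For a right $G$-torsor $T$ we write $K_T=T\times_GK$.

A *class function* is a function defined by a formula of set theory, possibly with set parameters. Statements about all class functions are schemes.

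**Definition 2.1.** A *problem* is a Kan fibration $p:E\to B$ between Kan complexes, both of which are sets. A *presentation* over a Kan complex $B$ is a map $U\to B$ where $U$ is a contractible Kan complex. A *lift* of this presentation along $p$ is a presentation over $U\times_BE$.

- A *definable solution* is a class function assigning a lift to every presentation over $B$.
- A *natural solution* is a definable solution that extends to a functor on isomorphisms. This functor must send an isomorphism $U_1\to U_2$ over $B$ to an isomorphism of lifts covering $U_1\times_BE\to U_2\times_BE$.
- A *coherent solution* is a section of $p$.

A presentation specifies a point up to a contractible space of choices, in the spirit of Makkai's anafunctors [16]. For example, a $G$-torsor $T$ gives the presentation $(EG)_T\to BG$. The simplices of a presentation can be arbitrary sets, and a definable solution is free to examine them. Section 6 treats constructions on familiar mathematical objects directly.

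A section gives a natural solution, with lift $U\to U\times_BE$. If the universe has a definable well-ordering then every surjective $p$ has a definable solution, since one can select a vertex of $U\times_BE$.

**Theorem 2.2 (ZFC).** *A problem has a natural solution if and only if it has a coherent solution.*

**Theorem 2.3.** *Every countable transitive model of ZFC + GCH has an Easton extension, satisfying ZFC, in which the following are equivalent for every problem: it has a definable solution, it has a natural solution, it has a coherent solution.*

Call a property of $p$ *local* if it has the form "for some $\alpha$, we have $p\in V_\alpha$ and $V_\alpha\models\psi(p)$".

**Theorem 2.4.** *Let $\mathsf T$ be ZFC, or an extension of ZFC that is provably preserved by set forcing. Let $\chi$ be a local property. Suppose $\mathsf T$ proves that the formula $\varphi(p,\cdot,\cdot)$ defines a solution of every problem $p$ satisfying $\chi$. Then $\mathsf T$ proves that every problem satisfying $\chi$ has a coherent solution.*

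For example, $\mathsf T$ may include the axiom that every set belongs to a Grothendieck universe.

## 3 Names

Sections 3 and 4 take place in a model $W'$ of the following kind. Let $W$ be a model of ZFC in which $\mu$ is an infinite regular cardinal with $\mu^{<\mu}=\mu$. Let $W'$ be a generic extension of $W$ by a poset of size less than $\mu$. We allow $W'=W$. The two models have the same cardinals from $\mu$ upward.

Let $\Lambda\in W$ be the free abelian group on $\mu^{+(\omega+1)}$. For $n\ge0$ let $\Lambda_n$ be the subgroup on the first $\mu^{+(n+1)}$ generators, and put $\Lambda_{-1}=0$.

Fix a nonempty set $\Omega\in W$. For $X\in W$, let $P(X)$ be the poset of partial functions $X\times\Omega\to2$ that belong to $W$ and have size less than $\mu$. For any set $M\in W'$, let $M[X]$ be the set of $P(X)$-names for elements of $M$, modulo forced equality. We identify $M$ with the constant names. An injection $j:X\to Y$ in $W$ induces a map $M[X]\to M[Y]$, also written $j$.

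A subset $S\subseteq X$ *supports* $f\in M[X]$ if $S\in W$ and the conditions in $P(S)$ that decide $f$ are predense in $P(X)$.

We write $M^*=M[\Lambda]$, and we apply $*$ to simplicial sets degreewise. The group $\Lambda$ acts on $M^*$ by translating coordinates. If $M$ already has a $\Lambda$-action, we use the diagonal action on coordinates and values. In either case, if $S$ supports $f$ then $l+S$ supports $lf$.

Figure 1 lists the facts about names that we need. They are proved in Appendix A.

> **(N1)** The functor $M\mapsto M[X]$ preserves finite limits and surjections.
>
> **(N2)** For $\kappa\ge\mu$, any set of at most $\kappa$ names has a common support of size at most $\kappa$.
>
> **(N3)** The intersection of two supports of $f$ supports $f$. Names with empty support are constant. A common support of $f_1,\dots,f_r$ supports every function of $f_1,\dots,f_r$. If $S$ supports $f$, then $j(S)$ supports $jf$, and $jf$ depends only on $j|S$.
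>
> **(N4)** Given $f_1,\dots,f_r\in M[X]$ and $Z\subseteq X$ in $W$, there are *specializations* $f_i^z\in M[X\setminus Z]$. Every pointwise equation among the $f_i$ holds among the $f_i^z$. If $S$ supports $f_i$ then $S\setminus Z$ supports $f_i^z$. If $X\setminus Z$ supports $f_i$ then $f_i^z=f_i$.
>
> **(N5)** For an abelian group $M$, the sequence
> $$0\to M\to M[X]\to M[X\times2]\to M[X\times3]\to\cdots$$
> is exact. Its differentials are the alternating sums of the maps induced by the increasing injections $k\to k+1$.
>
> **(N6)** The functor $*$ preserves Kan complexes, Kan fibrations and simplicial homotopies. For a Kan complex $K$ we have $\pi_0(K^*)=(\pi_0K)^*$, and $\pi_n(K^*,y)=\pi_n(K,y)^*$ for each vertex $y$ of $K$.
>
> **Figure 1. Properties of Names.**

## 4 Descent

We now show that passing from $K$ to $K^*$ does not change the homotopy fixed points of $\Lambda$. The arguments repeatedly use the fact that $S$ and $g+S$ are disjoint when $g\notin S-S$.

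**Lemma 4.1.** *For every $\Lambda$-set $M$, each fixed element of $M^*$ is constant.*

*Proof.* Let $S$ be a support of size at most $\mu$, and choose $g\notin S-S$. A fixed element is also supported by $g+S$. It is therefore constant by (N3). ∎

**Lemma 4.2.** *For every $\Lambda$-module $M$ and every $n$, the map $H^n(\Lambda;M)\to H^n(\Lambda;M^*)$ is an isomorphism.*

*Proof.* For a positive integer $m$ put $X_m=\Lambda\times m$ and $Q_m=M[X_m]/M$. Apply (N5) to $X_m$. The constant names form a subcomplex of $M[X_m]\to M[X_{2m}]\to\cdots$ whose differentials are alternately zero and the identity. Dividing by it gives an exact sequence of $\Lambda$-modules
$$0\to Q_m\xrightarrow{d}Q_{2m}\to Q_{3m}\to\cdots.\tag{1}$$
Here $d=j_1-j_0$, where $j_0,j_1:X_m\to X_m\times2$ are the two inclusions.

We prove the following statement by induction on $n$:
$$H^i(\Lambda';Q_m)=0\quad\text{for all } i\le n,\ \text{all } m,\ \text{and all subgroups }\Lambda_n\subseteq\Lambda'\subseteq\Lambda.$$
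The lemma then follows from the long exact cohomology sequence. The statement is vacuous for $n=-1$. Assume it for $n-1$, and put $A=\Lambda_{n-1}$.

First we show that
$$d:H^n(A;Q_m)\to H^n(A;Q_{2m})\quad\text{is injective.}\tag{2}$$
This is clear for $n=0$. For $n>0$, let $Z_k$ be the image of $Q_{km}\to Q_{(k+1)m}$ in (1). There are short exact sequences
$$0\to Z_k\to Q_{(k+1)m}\to Z_{k+1}\to0,$$
and their middle terms have no $A$-cohomology below degree $n$. The kernel in (2) is a quotient of $H^{n-1}(A;Z_2)$. That group is a quotient of $H^{n-2}(A;Z_3)$, and so on down to $H^0(A;Z_{n+1})$. The last group is contained in $H^0(A;Q_{(n+2)m})=0$. This proves (2).

The Hochschild–Serre spectral sequence and the induction hypothesis give
$$H^n(\Lambda';Q_m)=H^n(A;Q_m)^{\Lambda'}.$$
Since $\Lambda'$ is abelian, it acts on the right side through the coefficients. Let $\xi$ be an invariant class. A cocycle representing $\xi$ has at most $\mu^{+n}$ values. By (N2), these values have representatives supported by $S\times m$, where $S\in W$ and $|S|\le\mu^{+n}$. Replacing $S$ by $S+A$, we may assume that $S$ is $A$-invariant.

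Choose $g\in\Lambda_n\setminus(S-S)$. Since $\xi=g\xi$, the class $\xi$ is also represented by a cocycle supported by $(g+S)\times m$. Define $j:X_m\to X_m\times2$ to agree with $j_0$ on $S\times m$ and with $j_1$ elsewhere. This is an $A$-equivariant injection in $W$.

Computing with the first cocycle gives $j\xi=j_0\xi$. Computing with the second gives $j\xi=j_1\xi$. Hence $d\xi=0$, and $\xi=0$ by (2). ∎

**Lemma 4.3.** *Let $M$ be a group with trivial $\Lambda$-action. Every cocycle $c:\Lambda\to M^*$ is cohomologous to a homomorphism $\Lambda\to M$.*

*Proof.* The cocycle identity is $c(g+l)=c(g)\cdot gc(l)$. Since $\Lambda$ is abelian,
$$c(l)\cdot lc(g)=c(g)\cdot gc(l).\tag{3}$$
Suppose that $S$ supports $c(l)$ for every $l\in\Lambda_0$. We claim that
$$S\cup(g+S)\text{ supports }c(g)\text{ for every }g\in\Lambda.\tag{4}$$
Let $R$ be a support of $c(g)$ of size at most $\mu$, and choose $l\in\Lambda_0\setminus(R-R)$. By (3), the set $S\cup(l+R)\cup(g+S)$ also supports $c(g)$. Intersecting it with $R$ proves the claim.

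By (N2) we can take $S$ to be $\Lambda_0$-invariant and of size at most $\mu^+$. Choose $g,k\in\Lambda$ so that $S$, $g+S$ and $k+S$ are pairwise disjoint. The cocycle identity gives
$$c(g)=c(k)\cdot\bigl(gc(k-g)\bigr)^{-1}.$$
By (4), the two factors are supported by $S\cup(k+S)$ and $(g+S)\cup(k+S)$ respectively. Specialize along $Z=k+S$ using (N4). The left side does not change. We obtain $c(g)=uv$, where $S$ supports $u$ and $g+S$ supports $v$.

For $l\in\Lambda_0$, equation (3) now reads
$$u^{-1}\cdot c(l)\cdot lu=v\cdot gc(l)\cdot(lv)^{-1}.$$
The two sides have the disjoint supports $S$ and $g+S$, so they are constant. Thus the cohomologous cocycle $c'(l)=u^{-1}\cdot c(l)\cdot lu$ takes values in $M$ on $\Lambda_0$. Applying (4) to $c'$ with $S=\emptyset$ shows that it takes values in $M$ everywhere. It is therefore a homomorphism. ∎

**Theorem 4.4 (Descent).** *For every Kan complex $K$ with trivial $\Lambda$-action, the map $K^{h\Lambda}\to(K^*)^{h\Lambda}$ is a weak equivalence.*

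*Proof.* Put $K_{\le0}=\pi_0K$. For $n\ge1$ let $K_{\le n}$ be the $n$th Moore–Postnikov stage. The map $K_{\le n}\to K_{\le n-1}$ is a Kan fibration whose fibres are Eilenberg–Mac Lane complexes in degree $n$. In each simplicial degree the tower is eventually constant. By (N6), both $K$ and $K^*$ are therefore limits of the corresponding towers of Kan fibrations. So it suffices to prove the theorem for each $K_{\le n}$.

The case $n=0$ is Lemma 4.1. For the induction step, consider the Kan fibrations
$$(K_{\le n})^{h\Lambda}\to(K_{\le n-1})^{h\Lambda}\qquad\text{and}\qquad(K_{\le n}^*)^{h\Lambda}\to(K_{\le n-1}^*)^{h\Lambda}.$$
The map between their bases is a weak equivalence. It remains to compare the fibres over a vertex $s:B\Lambda\to K_{\le n-1}$ and over its image.

Suppose $n=1$. Then $s$ selects a component of $K_{\le1}$, which is homotopy equivalent to $BM$ for some group $M$. By (N1) and (N6), the map of fibres is equivalent to
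$$(BM)^{h\Lambda}\to B(M^*)^{h\Lambda}.$$
This is a functor between groupoids of cocycles. It is essentially surjective by Lemma 4.3. An arrow in the target between two homomorphisms $c,c'$ is an element of $M^*$ fixed by the action $u\mapsto c(l)\cdot lu\cdot c'(l)^{-1}$. By Lemma 4.1 such an element is constant, so the functor is fully faithful.

Suppose $n\ge2$. Pull back $K_{\le n}\to K_{\le n-1}$ and its starred version along $E\Lambda\to B\Lambda\xrightarrow{s}K_{\le n-1}$, and divide by $\Lambda$. This gives a map between two fibrations over $B\Lambda$. The spaces to be compared are their spaces of sections.

By (N1) and (N6), the fibres have types $K(M,n)$ and $K(M^*,n)$, and the map induces the inclusion $M\to M^*$. Monodromy makes $M$ a $\Lambda$-module. Transport along an edge of $K_{\le n-1}$ in the starred fibration is obtained by applying $*$ to the original transport. To see this, apply $*$ to a choice of simplices witnessing that transport. The monodromy on $M^*$ is therefore the diagonal action.

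A fibration over $B\Lambda$ with fibre $K(M,n)$ has a section exactly when its obstruction class in $H^{n+1}(\Lambda;M)$ vanishes. Once a section is fixed, the space of sections has $\pi_i=H^{n-i}(\Lambda;M)$ for $0\le i\le n$ and no higher homotopy. These descriptions are natural in the fibration. By Lemma 4.2, either both spaces of sections are empty or the map between them is a weak equivalence. ∎

## 5 Coherence

The next lemma reduces the existence of a section to a question about one discrete group. It is proved in Appendix B.

**Lemma 5.1 (Test Groups).** *Let $p:E\to B$ be a problem with $B$ connected. There are a group $G$ and a map $f:BG\to B$ such that, if $f$ lifts to $E$ up to homotopy, then $p$ has a section. If $V$ is an inner model of ZFC containing all reals, then $G$ can be taken to be a subgroup of a group belonging to $V$.*

Given such $G$ and $f$, we call $K=EG\times_BE$ the *test complex*. The group acts through $EG$. We have
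$$K^{hG}\ne\emptyset\quad\Longrightarrow\quad p\text{ has a section.}\tag{5}$$
Indeed, an equivariant map $EG\to K$ induces a map $BG\to E$. The composite $EG\to K\to EG$ is equivariantly homotopic to the identity, so this map lifts $f$ up to homotopy.

Solutions restrict to the components of $B$, and sections over the components can be assembled. In proving the theorems of Section 2 we may therefore work over one component.

*Proof of Theorem 2.2.* We have already noted that a section gives a natural solution. Conversely, $G$ acts by automorphisms on the presentation $EG\to BG\xrightarrow{f}B$. A natural solution gives a contractible Kan complex $U$ with a $G$-action, and an equivariant map from $U$ to the test complex $K$. Since $U^{hG}$ is nonempty, so is $K^{hG}$. Now apply (5). ∎

A definable solution does not come with an action of $G$. Forcing supplies one on names.

**Theorem 5.2 (Generic Torsors).** *In the setting of Section 3, let $\Pi\in W$ be a group, let $G\in W'$ be a subgroup, and take $\Omega=\Pi\times\mu$. Let $K\in W'$ be a Kan complex with a $G$-action, and let $H$ be $P(\Lambda)$-generic over $W'$. Suppose that in $W'[H]$ a formula with parameters in $W'$ assigns to every $G$-torsor $T$ a presentation over $K_T$. Then $K^{hG}$ is nonempty in $W'$.*

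*Proof.* The poset $P(\Lambda)$ is weakly homogeneous. Hence the trivial condition forces that the formula defines such an assignment.

For $l\in\Lambda$ and $g\in G$, let $x_{l,g}\subseteq\mu$ be the generic set at coordinate $(l,g)$. Put
$$t_g=\{x_{l,g}:l\in\Lambda\},\qquad T=\{t_g:g\in G\},\qquad t_g\cdot g'=t_{gg'}.$$
The sets $t_g$ are distinct by genericity, so $T$ is a right $G$-torsor.

Let $\Gamma=G\times\Lambda$. An element $\gamma=(k,l')$ permutes coordinates by
$$(l,g,\xi)\mapsto(l'+l,\,kg,\,\xi).$$
This permutation belongs to $W$ because $\Pi$ does, so it induces an automorphism of $P(\Lambda)$. On canonical names we have $\gamma\dot t_g=\dot t_{kg}$. Thus $\Gamma$ fixes the name for $T$ together with its right action.

Let $\dot u:\dot U\to K_{\dot T}$ name the presentation assigned to $T$. It is uniquely determined by $T$ and the parameters. By the symmetry lemma for forcing, $\Gamma$ fixes $\dot U$ and $\dot u$ up to forced equality.

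Let $\mathcal U\in W'$ be the simplicial set of names for simplices of $\dot U$, modulo forced equality. Then $\Gamma$ acts on $\mathcal U$. A map $\partial\Delta^n\to\mathcal U$ gives a name for a map $\partial\Delta^n\to\dot U$. That map is forced to have a filler, and the maximal principle provides a name for one. Hence $\mathcal U$ is a contractible Kan complex.

Let $\dot\imath$ name the isomorphism $K\to K_T$ given by $y\mapsto[t_1,y]$. Define
$$\Phi:\mathcal U\to K^*,\qquad\Phi(\sigma)=\dot\imath^{-1}\dot u(\sigma).$$
For $\gamma=(k,l')$ we have $\gamma\dot\imath=\dot\imath\circ k$, because $[t_k,y]=[t_1,ky]$. It follows that
$$\Phi(\gamma\sigma)=k\bigl(\gamma\Phi(\sigma)\bigr).$$
So $\Phi$ is equivariant when $\Gamma$ acts on $K^*$ diagonally, on coordinates and on values. Consequently $(K^*)^{h\Gamma}$ is nonempty.

The inclusion $K\to K^*$ is $\Gamma$-equivariant, with $\Lambda$ acting trivially on $K$. By Theorem 4.4 it induces a weak equivalence
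$$(K^{h\Lambda})^{hG}\to\bigl((K^*)^{h\Lambda}\bigr)^{hG}=(K^*)^{h\Gamma}.$$
The source is therefore nonempty. Evaluation at the base point of $B\Lambda$ maps it to $K^{hG}$. ∎

**The Model.** Let $V$ be a countable transitive model of ZFC + GCH. Define cardinals $\mu_\alpha$ and posets $\mathbb P_\alpha$ in $V$ by recursion. Let $\mathbb P_{<\alpha}$ be the Easton product of the earlier posets, and put
$$\mu_\alpha=\bigl(|\mathbb P_{<\alpha}|+\aleph_0\bigr)^+,\qquad\mathbb P_\alpha=\mathrm{Add}\bigl(\mu_\alpha,\mu_\alpha^{+(\omega+1)}\bigr).$$
Let $H$ be generic for the Easton product of all the $\mathbb P_\alpha$.

We use the standard properties of this forcing [6]. The model $V[H]$ and each tail extension $V[H_{>\alpha}]$ satisfy ZFC and have the same cofinalities as $V$. The tail adds no sequences of ground-model sets of length less than $\mu_{\alpha+1}$. Every set in $V[H]$ belongs to some $V[H_{<\alpha}]$. Finally, $V[H]$ has no new reals.

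**Lemma 5.3.** *In $V[H]$, let $G$ be a subgroup of a group $\Pi\in V$, and let $K$ be a Kan complex with a $G$-action. If a class function assigns to every $G$-torsor $T$ a presentation over $K_T$, then $K^{hG}$ is nonempty.*

*Proof.* Choose $\alpha$ so that $|\Pi|\le\mu_\alpha$ and so that $G$, $K$, the action and the parameters belong to $V[H_{<\alpha}]$. Put
$$\mu=\mu_\alpha,\qquad W=V[H_{>\alpha}],\qquad W'=W[H_{<\alpha}].$$
These satisfy the assumptions of Section 3. With $\Omega=\Pi\times\mu$, the poset $P(\Lambda)$ is the same in $V$ and in $W$, and it is isomorphic to $\mathbb P_\alpha$. Thus $V[H]=W'[H_\alpha]$ is a $P(\Lambda)$-generic extension of $W'$. Theorem 5.2 gives an equivariant map $EG\to K$. ∎

*Proof of Theorem 2.3.* By Theorem 2.2 it suffices to obtain a section from a definable solution in $V[H]$. Choose $G$ and $f$ by Lemma 5.1, with $G$ a subgroup of a group in $V$. Let $K$ be the test complex.

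Each $G$-torsor $T$ gives a presentation $(EG)_T\to BG\xrightarrow{f}B$. Its lift is a presentation over
$$(EG)_T\times_BE=K_T.$$
Lemma 5.3 and (5) now give a section. ∎

*Proof of Theorem 2.4.* We argue in $\mathsf T$. Let $\alpha$ witness $\chi(p)$. Choose $G$, $f$ and the test complex $K$ for a component of $B$. Let $\mu$ be a successor cardinal greater than $|V_\alpha|$, $|G|$ and $\aleph_0$.

Force with $\mathrm{Add}(\mu,1)$. The extension $W$ satisfies $\mu^{<\mu}=\mu$. Take $W'=W$ and $\Pi=G$, and force further with $P(\Lambda)$.

Both forcings are $<\mu$-closed, so they preserve $V_\alpha$ and hence $\chi(p)$. They also preserve $\mathsf T$, so $\varphi$ defines a solution of $p$ in the final extension. As in the preceding proof, this assigns a presentation over $K_T$ to every torsor $T$. Theorem 5.2 gives an equivariant map $EG\to K$ in $W$.

This is a function between ground-model sets, and its domain has size less than $\mu$. It therefore belongs to the ground model, where (5) applies. ∎

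## 6 Constructions

In practice the inputs and solutions of a problem form large categories, whose arrows are regarded as equivalences. Let $\mathcal C$ be a definable, locally small category. Write $\mathcal C_\alpha$ for its full subcategory on the objects of rank less than $\alpha$.

We call $\mathcal C$ *homotopically small* if there is an $\alpha$ such that $\mathcal C_\alpha\to\mathcal C_\beta$ is a weak equivalence for unboundedly many $\beta$. These $\beta$ form a closed unbounded class, because homotopy groups commute with directed unions. Any two such classes intersect, so they determine the same homotopy type $|\mathcal C|$.

**Definition 6.1.** An *input category* is a homotopically small category $\mathcal C$ with the following two properties for every group $G$.

- **Rectification.** Every map $BG\to|\mathcal C|$ is homotopic to one induced by an action of $G$ on an object.
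- **Twisting.** For every $G$-object $X$, a class function assigns to each $G$-torsor $T$ an object $X_T$ and isomorphisms $\iota_t:X\to X_T$, for $t\in T$, with $\iota_{tg}=\iota_t\circ g$.

Twisting holds when the objects are sets with transportable structure, by taking $X_T=T\times_GX$. Thus the structures isomorphic to a given structure, with their isomorphisms, form an input category.

So do the objects of a fixed weak equivalence type in a combinatorial model category of such structures, with their weak equivalences. Here Dwyer and Kan [4] prove homotopical smallness and identify $|\mathcal C|$ with the classifying space of homotopy automorphisms. Rectification holds because every diagram from a small category to the associated ∞-category is equivalent to a strict diagram [15, Proposition 1.3.4.25]. This covers simplicial sets, chain complexes and small categories.

A *construction* for a functor $R:\mathcal D\to\mathcal C$ is a class function assigning to each object $X$ of $\mathcal C$ an object $F(X)$ of $\mathcal D$ and a zigzag of arrows from $X$ to $RF(X)$. It is *natural* if $F(X)$ and the zigzag are functorial for isomorphisms of $X$.

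**Theorem 6.2.** *Let $R:\mathcal D\to\mathcal C$ be a definable functor from a homotopically small category to an input category.*

1. *In ZFC, if $R$ has a natural construction, then $|\mathcal D|\to|\mathcal C|$ has a section up to homotopy.*
2. *In the model of Theorem 2.3, the same conclusion holds if $R$ has any construction.*

*Proof.* Fix a closed unbounded class of ordinals $\beta$ for which $\mathcal C_\beta$ and $\mathcal D_\beta$ represent the two homotopy types and $R(\mathcal D_\beta)\subseteq\mathcal C_\beta$. Call these ordinals *good*.

Replace $|\mathcal D|\to|\mathcal C|$ by a Kan fibration between Kan complexes, and apply Lemma 5.1 over one component. In case 2, take $G$ inside a group from $V$. By rectification, we may suppose that $f$ is induced by a $G$-object $X$. We must lift $f$ up to homotopy.

In case 1, the group acts on $F(X)$ and on the zigzag. The equivariant arrows of the zigzag give a homotopy between $f$ and the map induced by $RF(X)$. This is the required lift.

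For case 2, write $\times^h$ for the functorial homotopy pullback obtained by applying $\mathrm{Sing}|\cdot|$ and then the path-space construction. Choose a good $\beta$ with $X\in\mathcal C_\beta$, and put
$$K=EG\times^h_{\mathcal C_\beta}\mathcal D_\beta.$$
As in (5), a point of $K^{hG}$ gives a homotopy lift of $f$. By Lemma 5.3 it suffices to define a presentation over $K_T$ for each torsor $T$.

The groupoid $(EG)_T$ has object set $T$. Its functor to $\mathcal C$ sends the arrow $t\to t'$ to $\iota_{t'}^{-1}\iota_t$. Let $J_T$ be obtained from this groupoid by adjoining a terminal object. The maps $\iota_t$ extend the functor to $J_T$, sending the new object to $X_T$.

Let $\gamma\ge\beta$ be the least good ordinal such that $\mathcal D_\gamma$ contains $F(X_T)$ and $\mathcal C_\gamma$ contains its zigzag. Both $(EG)_T$ and $J_T$ are weakly contractible, so the map
$$K_T=(EG)_T\times^h_{\mathcal C_\beta}\mathcal D_\beta\longrightarrow J_T\times^h_{\mathcal C_\gamma}\mathcal D_\gamma$$
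is a weak equivalence of Kan complexes. The terminal object, the zigzag and $F(X_T)$ determine a vertex of the target. The path-space homotopy fibre over this vertex is a contractible Kan complex mapping to $K_T$. It is defined from $T$ and fixed parameters, as required. ∎

**Corollary 6.3.** *There is a finite $r$ such that the following holds in the model of Theorem 2.3 for every $n\ge2$. No class function assigns to each free abelian group $A$ of rank $r$ a space $Y$, weakly equivalent to a wedge of $n$-spheres, together with an isomorphism $H_n(Y)\cong A$.*

*Proof.* Call a $\mathbb ZG$-module *realizable* if it is the reduced homology of a $G$-space whose reduced homology is concentrated in one degree. Carlsson [3] found a finite group $G$ and a finitely generated $\mathbb ZG$-module $A_0$ that is not realizable.

We first replace $A_0$ by a module that is free over $\mathbb Z$. Choose an exact sequence of abelian groups $0\to\mathbb Z^a\to\mathbb Z^b\to A_0\to0$. Since $G$ is finite, $(\mathbb ZG)^a$ is coinduced from $\mathbb Z^a$. By Shapiro's lemma there is an extension of $\mathbb ZG$-modules
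$$0\to(\mathbb ZG)^a\to A_1\to A_0\to0$$
whose pushout along $(\mathbb ZG)^a\to\mathbb Z^a$ is the chosen sequence. Thus $A_1$ maps onto $\mathbb Z^b$ with torsion-free kernel. It is free abelian of some finite rank $r$.

Let $\mathcal C$ be the groupoid of free abelian groups of rank $r$. Let $\mathcal D$ consist of the simplicial sets weakly equivalent to a wedge of $r$ copies of $S^n$, with their weak equivalences. Put $R=H_n$. A class function as in the statement is a construction for $R$, so Theorem 6.2 gives a homotopy section.

Compose this section with the map $BG\to|\mathcal C|$ defined by $A_1$, and apply rectification in $\mathcal D$. We obtain a simply connected $G$-space realizing $A_1$ in degree $n$. By the Hurewicz theorem we can attach $a$ free $G$-cells of dimension $n+1$ along a basis of $(\mathbb ZG)^a\subseteq A_1$. The resulting space realizes $A_0$, a contradiction. ∎

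## 7 Extensions and Conclusions

For set-sized fibrations, functoriality for isomorphisms already suffices for the existence of a coherent solution. It is consistent with ZFC that definability alone suffices. We close with one consequence and two limitations.

**Definite Descriptions.** McAllester [17] proposes an operator that selects an object specified only up to isomorphism, and points out that free variables make its semantics delicate. Theorem 2.3 shows that, over ZFC, allowing a definable selection to inspect the coding of those variables cannot be relied on to remove an obstruction in any degree. For example, let $w$ generate $H^1(B\mathbb Z/2;\mathbb Z/2)$ and let $n\ge2$. The fibration over $B\mathbb Z/2$ classified by $w^n$ has an $(n-2)$-connected fibre. Since $w^n\ne0$ it has no section, and so it has no definable solution in our model.

**Large Spaces of Solutions.** Homotopical smallness of $\mathcal D$ cannot be omitted from Theorem 6.2(2). Let $\mathcal C$ be the groupoid of two-element sets. Let $\mathcal D$ be the groupoid of maps $L\to A$ from a nonempty linear order to a two-element set.

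A construction can be defined by the lexicographic device of Kanovei and Shelah [11]. Given $A$, let $\theta$ be the cardinality of the transitive closure of $\{A\}$. Let $L$ consist of the pointed binary relations on $\theta$ that are isomorphic to this transitive closure, with its membership relation and a distinguished element of $A$. Order $L$ lexicographically. The Mostowski collapse gives a map $L\to A$.

However, the transposition of $A$ never lifts to an action of $\mathbb Z/2$ on such an order, since an order automorphism of finite order is the identity. So there is no homotopy section.

**Terms and Sections.** Our theorems produce a coherent solution from the existence of a definable one. They do not say that the given definition is itself coherent. The coherent solution is a section in the simplicial sense, and we do not claim that it is denoted by a closed term of a particular formal type theory.

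## Appendix A. The Properties of Names

**Lemma A.1.** *For any finite list of names in $M[X]$ there is a maximal antichain of $P(X)$, belonging to $W$ and of size at most $\mu$, whose members decide every name in the list.*

*Proof.* Let $D\in W'$ be the dense open set of conditions deciding the names. Let $\mathbb Q$ be the poset that gives $W'$ over $W$. Choose a name $\dot D$ for $D$ that $\mathbb Q$ forces to be dense and open.

Work in $W$ below any condition of $P(X)$. Run through the elements of $\mathbb Q$. At each element, strengthen the current condition so that some extension of that element forces it into $\dot D$. There are fewer than $\mu$ steps, so the resulting sequence has a lower bound. All of $\mathbb Q$ forces this bound into $\dot D$.

Hence $D$ contains a dense set belonging to $W$. Choose a maximal antichain inside it. This antichain has size at most $\mu$, because $\mu^{<\mu}=\mu$ gives $P(X)$ the $\mu^+$-chain condition in $W$. ∎

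**Property (N1).** A finite tuple of names is the same as a name for a tuple, and equations between names are interpreted pointwise. This gives preservation of finite limits. Every surjection of sets has a section, and functors preserve split surjections. ∎

**Property (N2).** The elements of $X$ mentioned in an antichain from Lemma A.1 form a support of size at most $\mu$. The union of $\kappa$ such supports has size at most $\kappa$. Since $|\mathbb Q|<\mu$, this union is covered by a subset of $X$ in $W$ of size at most $\kappa$. ∎

**Property (N3).** For $S\in W$, write $q|S$ for the restriction of a condition $q$ to $S\times\Omega$. We claim that $S$ supports $f$ exactly when
$$q\Vdash f=m\quad\text{implies}\quad q|S\Vdash f=m.\tag{6}$$
If (6) holds, the restrictions of deciding conditions are predense. Conversely, suppose that $S$ supports $f$ and $q\Vdash f=m$. A deciding condition in $P(S)$ that is compatible with $q|S$ is compatible with $q$, and so gives the value $m$. Predensity now gives (6).

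Restricting twice proves the assertion about intersections. If the support is empty, the trivial condition decides $f$. If a condition decides $f_1,\dots,f_r$, so does its restriction to a common support. Finally, $f$ is determined by its deciding conditions in $P(S)$, and $jf$ is determined by their images. ∎

**Property (N4).** This is a form of the Kuratowski–Ulam argument. Let $\mathcal A$ be an antichain for $f_1,\dots,f_r$ as in Lemma A.1. Let $I\subseteq X\times\Omega$ be the union of the domains of its members. There are at most $\mu$ conditions $q\in P(X\setminus Z)$ with domain contained in $I$.

For each such $q$, let $D_q$ be the set of $e\in P(Z)$ such that $e\cup q'$ extends a member of $\mathcal A$ for some extension $q'\in P(X\setminus Z)$ of $q$ with domain in $I$. Each $D_q$ is dense. Using $<\mu$-closure in $W$, construct a descending $\mu$-sequence that meets every $D_q$. Let $z$ be the filter it generates.

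Define $f_i^z$ by requiring
$$q\Vdash f_i^z=m\quad\text{whenever}\quad e\cup q\Vdash f_i=m\text{ for some }e\in z.$$
Compatible conditions $q$ receive the same value, because $z$ is a filter. By the choice of $z$, densely many $q$ receive values for all $i$. So these requirements define names.

A pointwise equation can be checked on such a $q$, using one $e\in z$ that works for all $i$. The statements about supports follow from (6). ∎

**Property (N5).** Write the differential as $d=\sum_i(-1)^id^i$, where $d^i$ is induced by the injection omitting $i$. Suppose that $f\in M[X\times(k+1)]$ and $df=0$. Specialize $f$ along $X\times\{0\}$, and renumber the remaining copies of $X$. This gives $g=f^z\in M[X\times k]$, where $M[X\times0]=M$.

The same filter $z$ specializes each $d^if$. After renumbering, the definition gives
$$(d^0f)^z=f,\qquad(d^if)^z=d^{i-1}g\quad(i\ge1).$$
Specializing the equation $df=0$ therefore gives $f=dg$. The first map $M\to M[X]$ is clearly injective. ∎

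**Property (N6).** The Kan conditions say that certain maps into finite limits are surjective, so they are preserved by (N1). Any functor on sets preserves simplicial homotopies when applied degreewise.

The set $\pi_n(K,y)$ is the quotient of the set of $n$-simplices with boundary at $y$ by the relation of homotopy. That set is a finite limit, and the relation is the image of a finite limit. A functor preserving finite limits and surjections preserves images and quotients by equivalence relations. This gives the formula for $\pi_n$. The formula respects multiplication, which is defined by filling horns. The argument for $\pi_0$ is the same. ∎

## Appendix B. Test Groups

A map is *acyclic* if it induces an isomorphism on homology for all local coefficient systems on its target. We use two published results.

**Kan–Thurston, in Leary's form** [14, Theorem A]. Each simplicial complex $L$ has an associated locally CAT(0) cubical complex $\mathcal T(L)$ and an acyclic map $\mathcal T(L)\to L$. The components of $\mathcal T(L)$ are aspherical. The construction is functorial for injective simplicial maps, and takes them to cubical embeddings that are injective on fundamental groups. It preserves finiteness and unions of subcomplexes.

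**The universal property of acyclic maps** [19, Lemma 3.4]. Let $X\to Y$ be an acyclic map of connected CW complexes, and let $N$ be its kernel on fundamental groups. For every space $Z$, precomposition $[Y,Z]\to[X,Z]$ is injective. Its image consists of the maps that kill $N$.

*Proof of Lemma 5.1.* We prove the statement involving $V$. The first statement follows by taking $V$ to be the universe.

Choose a simplicial complex $L$ with the homotopy type of $B$ and with an ordinal $\nu$ as its vertex set. Let $f_0:\mathcal T(L)\to|B|$ be the resulting acyclic map. Put $G_0=\pi_1\mathcal T(L)$, and let $N$ be the kernel of $f_0$ on fundamental groups.

Let $\Delta$ be the complex of all finite nonempty subsets of $\nu$. The restriction of $\mathcal T$ to finite complexes on natural numbers and their injections is coded by a real, and so has a copy in $V$. The complex $\mathcal T(\Delta)$ is the directed union of its values on finite faces. It is therefore isomorphic to a complex in $V$. Edge-path groups are absolute, so $\pi_1\mathcal T(\Delta)$ is isomorphic to a group $\Pi_0\in V$. The inclusion $L\subseteq\Delta$ identifies $G_0$ with a subgroup of $\Pi_0$.

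Choose a field $k\in V$ of characteristic zero whose cardinality in the ambient universe exceeds $|E|+\aleph_0$. The group $S=\mathrm{PSL}_2(k)$ is simple and has an element $s$ of infinite order. In the free product $\Pi_0*\langle t\rangle$, every element $at$ with $a\in\Pi_0$ has infinite order. Form $\Pi\in V$ by amalgamating this free product with a copy $S_a$ of $S$ for each $a\in\Pi_0$, identifying $s\in S_a$ with $at$.

Form $G$ in the same way from $G_0*\langle t\rangle$, using only the indices $a\in N$. The amalgamated cyclic subgroups at these indices are the same in $G$ as in $\Pi$. Reduced words in $G$ therefore remain reduced in $\Pi$, and $G$ embeds in $\Pi$.

A model of $BG$ is obtained from $\mathcal T(L)\vee S^1$ by adding, for each $a\in N$, a copy of $BS$ and a cylinder joining the loop $at$ to the loop $s$. This space is aspherical, since it is a graph of aspherical spaces whose edge maps are injective on fundamental groups. Extend $f_0$ by constant maps on $S^1$ and on the copies of $BS$. It extends over the cylinders because it kills $N$. As $B$ is a Kan complex, the extension is represented by a simplicial map $f:BG\to B$.

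Suppose that $e:BG\to E$ lifts $f$ up to homotopy. Each $S_a$ is simple and larger than every fundamental group of $E$. So $e$ kills $S_a$, and hence $at$, for every $a\in N$. Taking $a=1$ shows that $e$ kills $t$. It follows that $e$ kills $N$.

By the universal property, the restriction of $e$ to $\mathcal T(L)$ is homotopic to $\sigma f_0$ for some $\sigma:|B|\to|E|$. Then $|p|\sigma f_0\simeq f_0$, and injectivity of precomposition gives $|p|\sigma\simeq\mathrm{id}$. Since $p$ is a Kan fibration between Kan complexes, this homotopy section can be replaced by a section. ∎
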